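\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}

\newcommand{\1}{\mathbf{1}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On Hypothesis Testing for Poisson Processes.\\
The Power Loss for an Arbitrary Singularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-sided tests based on $n$ observations of a Poisson process whose
intensity is bounded and separated from zero. No smoothness is assumed. We
prove that a locally asymptotically uniformly most powerful test exists if and
only if the model is locally asymptotically normal. For the shift of a periodic
intensity of arbitrary shape, we find the rate of decay of the smallest uniform
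distance $R_n$ between the power of a test and the Neyman-Pearson bound. As a
consequence, the Fisher information is finite if and only if
$\sum_n R_n/n<\infty$.
\end{abstract}

\section{Introduction}

This work is motivated by two papers of Dachian, Kutoyants and Yang on testing
$\vartheta=\vartheta_1$ against $\vartheta>\vartheta_1$ from $n$ observations of
an inhomogeneous Poisson process. If the intensity is smooth, the usual tests
are locally asymptotically uniformly most powerful (LAUMP) \cite{DKYR}. For a
cusp or a jump, it is observed in \cite{DKYS} that no such test is available,
and the gap between several power functions and the power of the Neyman-Pearson
test (N-PT) is evaluated by simulations. This leaves two questions. Where
exactly is the boundary between the two situations? How large a gap is
unavoidable?

We answer the first question for all families of intensities which are bounded,
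separated from zero and continuous in $L^2$. If a LAUMP test exists at a single
level, then the family is locally asymptotically normal (LAN). So the classical
sufficient condition is also necessary (Theorem~\ref{T2}).

We answer the second question for the shift model
$\lambda(\vartheta,t)=\lambda(t-\vartheta)$, where $\lambda$ is any measurable
periodic function with bounded logarithm. Let $R_n$ be the smallest, over all
tests, of the largest loss of power with respect to the N-PT. Let $d(\theta)$ be
the $L^2$ distance between $\ln\lambda$ and its shift by $\theta$, and let
$\varphi_n$ be the smallest positive root of $n\,d(\varphi_n)^2=1$. Then
(Theorem~\ref{T3})
$$
\sup_{m\geq n}R_m\;\asymp\;\sup_{0<\theta\leq\varphi_n}
\left(2-\frac{d(2\theta)}{d(\theta)}\right),
$$
with constants depending only on the level and on the ratio of the bounds of
$\lambda$. This allows us to read the regularity of the model from the testing
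problem alone (Theorem~\ref{T4}). In particular,
$$
\text{the Fisher information is finite}\quad\Longleftrightarrow\quad
\sum_{n}\frac{R_n}{n}<\infty .
$$
For a cusp of order $\kappa$, the loss $R_n$ is of order $1$, $1/\ln n$,
$n^{1/2-\kappa}$, $(\ln n)/n$ and $1/n$ in the cases $\kappa<\frac12$,
$\kappa=\frac12$, $\frac12<\kappa<\frac32$, $\kappa=\frac32$ and
$\kappa>\frac32$ respectively.

Let us describe the closest earlier results. Pfanzagl \cite{Pf68} showed that,
among families of equivalent laws, only exponential families have a uniformly
most powerful test at one level for every sample size. One-sided problems for
scale invariant exponential families were studied by Janssen \cite{Ja86}. For
models with a self-similar limit experiment, Theorem~\ref{T2} is close in spirit
to these works, but we assume neither a limit experiment nor a normalizing rate.
That LAN can hold with infinite Fisher information is classical
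\cite[Chapter II]{IH81}. In smooth models the power loss is of order $1/n$ and
is governed by the statistical curvature of Efron \cite{Ef75}; see
\cite{BCZ81}, \cite{Ka81}, \cite{Be00} and, for Poisson processes, Fazli
\cite{Fa07}. For the sign test in the Laplace model the loss is of order
$n^{-1/2}$ \cite{KB10}. These results rest on asymptotic expansions, which need
smoothness or an explicit model. Here we bound the loss of all tests and use no
expansion. The curvature is replaced by the angle between two log-likelihood
ratios. Our results give orders of magnitude, not exact constants.

\section{Preliminaries}

The observations $X_1,\ldots,X_n$ are independent Poisson processes on
$[0,\tau]$ with intensity $\lambda(\vartheta,t)$, $\vartheta\in[\vartheta_1,b]$.
We fix a level $\varepsilon\in(0,1)$ and test
\begin{align*}
\mathscr H_1\quad&:\qquad\vartheta=\vartheta_1,\\
\mathscr H_2\quad&:\qquad\vartheta>\vartheta_1 .
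\end{align*}

\textbf{\textit{B}}. \textit{We have
$0<\underline\lambda\leq\lambda(\vartheta,t)\leq\overline\lambda<\infty$. The
mapping $\vartheta\mapsto\lambda(\vartheta,\cdot)\in L^2[0,\tau]$ is continuous,
and $\lambda(\vartheta,\cdot)\neq\lambda(\vartheta_1,\cdot)$ in $L^2$ for
$\vartheta>\vartheta_1$.}
\bigskip

Put $B=\ln(\overline\lambda/\underline\lambda)$. Unless otherwise stated, $c$
and $C$ denote positive constants depending only on $\varepsilon$ and $B$. They
can change from line to line.

The superposition $N$ of the observations is a sufficient statistic, so we
consider only tests based on $N$. Under $\Pb=\Pb_{\vartheta_1}$ it is a Poisson
random measure with mean $\mu(\mathrm dt)=n\lambda(\vartheta_1,t)\dd t$. Let
$\|\cdot\|$ be the norm of $L^2(\mu)$. For a bounded function $g$ put
$$
I(g)=\int g\dd(N-\mu),\qquad A(g)=\int(e^g-1-g)\dd\mu,\qquad
\gamma(g)=\int|g|^3\dd\mu .
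$$
Then $\Ex I(g)=0$, $\Ex I(g)^2=\|g\|^2$ and
$\Ex e^{iI(g)}=\exp\int(e^{ig}-1-ig)\dd\mu$. In particular,
$I(g)\Longrightarrow\mathcal N(0,1)$ if $\|g\|\to1$ and $\gamma(g)\to0$. The
law $\Pb_g$ of the Poisson measure with mean $e^g\mu$ has the density
$$
Z(g)=\exp\{I(g)-A(g)\}
$$
with respect to $\Pb$. If $|g|\leq B$, then
$e^{-B}\|g\|^2\leq2A(g)\leq e^B\|g\|^2$.

For $\|f\|=1$ choose $k(f)$ with
$\Pb\{I(f)>k(f)\}\leq\varepsilon\leq\Pb\{I(f)\geq k(f)\}$. By the Chebyshev
inequality, $|k(f)|\leq q=\min(\varepsilon,1-\varepsilon)^{-1/2}$. Let $\psi_f$
be a test of size $\varepsilon$ equal to $1$ if $I(f)>k(f)$ and to $0$ if
$I(f)<k(f)$. For $f=g/\|g\|$ this is the N-PT against $\Pb_g$. The \textit{power
loss} of a test $\psi$ is
$$
s(\psi,g)=\Ex_g\psi_f-\Ex_g\psi .
$$

The alternative $\vartheta$ corresponds to
$g_\vartheta=\ln\lambda(\vartheta,\cdot)-\ln\lambda(\vartheta_1,\cdot)$. We
introduce its distance from $\mathscr H_1$, its direction, and the distance
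between two directions:
$$
\sigma_n(\vartheta)=\|g_\vartheta\|=\sqrt n\,\sigma_1(\vartheta),\qquad
f_\vartheta=\frac{g_\vartheta}{\|g_\vartheta\|},\qquad
\alpha(\vartheta,\vartheta')=\|f_\vartheta-f_{\vartheta'}\|.
$$
Note that $\alpha(\vartheta,\vartheta')$ does not depend on $n$. To estimate it
we use the inequality
\begin{equation}
\label{ang}
\Bigl\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Bigr\|\leq\frac{2\|x-y\|}{\|y\|},
\end{equation}
valid for any norm. For a set of alternatives $\mathbb V$ put
$$
R_n(\mathbb V)=\inf_{\psi:\ \Ex\psi\leq\varepsilon}\ \sup_{\vartheta\in\mathbb V}
s(\psi,g_\vartheta),\qquad R_n=R_n\bigl((\vartheta_1,b]\bigr).
$$

As no rate is given in advance, we take $u=\sigma_n(\vartheta)$ as the local
parameter and put $\mathbb V_n(L)=\{\vartheta:0<\sigma_n(\vartheta)\leq L\}$. A
sequence of tests $\psi_n$ with $\Ex\psi_n\to\varepsilon$ is \textit{LAUMP} if
$$
\limsup_{n\to\infty}\ \sup_{\vartheta\in\mathbb V_n(L)}s(\psi_n,g_\vartheta)\leq0
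\qquad\text{for all }L>0 .
$$
This is equivalent to Definition~1 of \cite{DKYR} with our local parameter.
Multiplying $\psi_n$ by $\min(1,\varepsilon/\Ex\psi_n)$, we see that it implies
$R_n(\mathbb V_n(L))\to0$. The family is \textit{LAN} if there exist statistics
$\Delta_n$ such that, under $\mathscr H_1$,
$$
\Delta_n\Longrightarrow\mathcal N(0,1),\qquad
\ln Z(g_{\vartheta_n})=u_n\Delta_n-\frac{u_n^2}{2}+o_{\Pb}(1)
$$
for every sequence of alternatives $\vartheta_n$ with bounded
$u_n=\sigma_n(\vartheta_n)$.

\section{Two simple alternatives}

In this section $\mu$ is an arbitrary finite measure, and the constants do not
depend on it. We show that a test which has to serve two alternatives loses the
square of the distance between their directions.

\subsection{Upper bound}

Put $\alpha_0=e^{-2B}/2$ and $c_0=e^{-B}/2$.

\begin{proposition}
\label{P1}
Let $|g|\leq B$, $|h|\leq B$, $\|h\|=1$, $\sigma=\|g\|>0$ and
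$\alpha=\|g/\sigma-h\|$. Put $w=\exp\{-(e^{-B}-\alpha e^B)\sigma\}$, so that
$w\leq e^{-c_0\sigma}$ if $\alpha\leq\alpha_0$. Then
\begin{equation}
\label{up}
s(\psi_h,g)\leq C\,w\,\sigma(1+\sigma)^2\,\alpha\bigl(\alpha+\gamma(h)\bigr)
\end{equation}
and, for all $x$,
\begin{equation}
\label{tail}
\Pb\{I(h)>x\}\leq Ce^{-x},\qquad \Pb_g\{I(h)\leq x\}\leq Cwe^{x}.
\end{equation}
\end{proposition}

\begin{proof}
Let $f=g/\sigma$. By the convexity of $A$,
$$
A(g)-A(g-h)\geq\int h(e^{g-h}-1)\dd\mu\geq\int h(e^g-1)\dd\mu-e^{2B}.
$$
Since $\int f(e^g-1)\dd\mu\geq e^{-B}\sigma$ and $\|e^g-1\|\leq e^B\sigma$, the
last integral is at least $(e^{-B}-\alpha e^B)\sigma$. Hence
\begin{equation}
\label{tilt}
Z(g)e^{-I(h)}=Z(g-h)\,e^{A(g-h)-A(g)}\leq Cw\,Z(g-h).
\end{equation}
Together with $\Ex e^{I(h)}=e^{A(h)}\leq C$ and the Markov inequality, this
gives \eqref{tail}.

Put $U=I(h)-k(h)$, $V=I(f-h)$ and $z=\exp\{\sigma k(h)-A(g)\}$. Then
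$Z(g)=ze^{\sigma(U+V)}$ and $z\leq Ce^{-\sigma}\leq Cw$. The tests $\psi_f$ and
$\psi_h$ have the same size, and so (this step is classical, see \cite{BCZ81})
$$
s(\psi_h,g)=\Ex(\psi_f-\psi_h)(Z(g)-z)\leq
\Ex\bigl(\1_{\{U+V>0\}}-\psi_h\bigr)(Z(g)-z).
$$
The last integrand vanishes unless $U\leq0<U+V$ or $U+V<0\leq U$. In both cases
$|U|\leq|V|$ and $|U+V|\leq|V|$. The integrand is at most
$\sigma|V|Z(g)e^{-U}$ in the first case and at most $\sigma|V|z$ in the second.
By \eqref{tilt},
$$
s(\psi_h,g)\leq Cw\sigma\,(\Ex Y+\Ex_{g-h}Y),\qquad Y=|V|\1_{\{|U|\leq|V|\}}.
$$

Let $p$ be either $0$ or $g-h$. Then $|p|\leq2B$, $\|p\|\leq1+\sigma$ and
$$
\Ex_pV^2=\int(f-h)^2e^p\dd\mu+\Bigl(\int(f-h)(e^p-1)\dd\mu\Bigr)^2
\leq C\alpha^2(1+\sigma)^2 .
$$
Under $\Pb_p$ we represent $N$ as the sum of two independent Poisson measures
with mean $e^p\mu/2$. Then $(U,V)$ is the sum of two i.i.d.\ pairs $(U_j,V_j)$,
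and $\Ex_pV_j^2\leq\Ex_pV^2$. The inequality $1-\cos x\geq x^2/2-|x|^3/6$ gives
$$
|\Ex_pe^{iyU_j}|=\exp\Bigl\{-\frac12\int(1-\cos yh)\,e^p\dd\mu\Bigr\}\leq
e^{-cy^2},\qquad|y|\leq\frac1{\gamma(h)}.
$$
The Esseen inequality \cite[Chapter III]{Pe75} states that, for any random
variable $\xi$ and any $t>0$,
$$
\sup_x\Pb\{|\xi-x|\leq t\}\leq Ct\int_{-1/t}^{1/t}|\Ex e^{iy\xi}|\dd y
$$
with an absolute constant. Using it with $t+\gamma(h)$ in place of $t$, we get
$\Pb_p\{|U_j-x|\leq t\}\leq C(t+\gamma(h))$ for all $x$ and $t\geq0$. Finally,
$|V|\leq2\max_j|V_j|$, and so
$$
Y\leq\sum_{j=1}^22|V_j|\,\1_{\{|U_1+U_2|\leq2|V_j|\}}.
$$
Conditioning the $j$-th term on $(U_j,V_j)$, we obtain
$\Ex_pY\leq C\,\Ex_p|V_1|\bigl(|V_1|+\gamma(h)\bigr)$, and \eqref{up} follows.
\end{proof}

\subsection{Lower bound}

If $I(f)$ has a lattice law, a very small change of $f$ can essentially reduce
to breaking ties, which costs nothing. For this reason the lower bound needs the
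two directions to differ by more than a multiple of the Lyapunov ratio
$\gamma$. It will be important that this multiple does not depend on $L$.

\begin{proposition}
\label{P2}
There exist a constant $K=K(\varepsilon,B)$ and, for every $L$, a constant
$c_L=c_L(\varepsilon,B)>0$ with the following property. Let $|g_j|\leq B$,
$\frac12\leq\|g_j\|\leq L$ and $f_j=g_j/\|g_j\|$ for $j=1,2$. If
$\alpha=\|f_1-f_2\|\geq K\gamma(f_1)$, then every test with
$\Ex\psi\leq\varepsilon$ satisfies
$$
s(\psi,g_1)+s(\psi,g_2)\geq c_L\,\alpha^2 .
$$
\end{proposition}

The proof rests on the next lemma, in which
$$
U_j=I(f_j)-k(f_j),\qquad\Psi=\min(|U_1|,|U_2|,1)\,\1_{\{U_1U_2<0\}}.
$$

\begin{lemma}
\label{L1}
There exists $K=K(\varepsilon,B)$ such that $\Ex\Psi\geq\alpha^2/K$ whenever
$\|f_j\|=1$, $|f_j|\leq2B$ and $\alpha=\|f_1-f_2\|\geq K\gamma(f_1)$.
\end{lemma}

\begin{proof}
Suppose the contrary. Then there is a sequence of triples $(\mu,f_1,f_2)$ along
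which $\gamma/\alpha\to0$ and $\Ex\Psi/\alpha^2\to0$, where
$\gamma=\gamma(f_1)$. We omit the index and pass to subsequences when needed.
In this proof the constants can depend on the sequence. As $\alpha\leq2$, we
have $\gamma\to0$ and $\Ex\Psi\to0$. Let $\rho=\int f_1f_2\dd\mu=1-\alpha^2/2$.

If $\rho\to-1$, then $I(f_1+f_2)\to0$ in probability, while
$I(f_1)\Longrightarrow\mathcal N(0,1)$. But $\Psi=1$ on the event
$\{I(f_1)>q+2,\ |I(f_1+f_2)|<1\}$, which is a contradiction. So we can suppose
that $\rho$ is separated from $-1$. Write
$$
f_2=\rho f_1+ar,\qquad a=\sqrt{1-\rho^2},\qquad\|r\|=1,\qquad\int f_1r\dd\mu=0.
$$
Then $|ar|\leq4B$ and $a\geq c\alpha$. Hence $\gamma/a\to0$ and
$\Ex\Psi/a^2\to0$.

We separate the large values of $r$. Let $\mathbb D=\{|r|>1\}$, so that
$\mu(\mathbb D)\leq1$, and put
$$
f''=f_1\1_{\mathbb D},\quad r''=r\1_{\mathbb D},\quad f'=f_1-f'',\quad
r'=r-r'',\quad\xi=I(f'),\quad\eta=I(r').
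$$
By the H\"older inequality, $\|f''\|\leq\gamma^{1/3}$. Therefore
$\xi\Longrightarrow\mathcal N(0,1)$. Since
$\Ex\eta^4=3\|r'\|^4+\int r'^4\dd\mu\leq4$, we can suppose that $\eta$ converges
to a law $Q$ with mean zero and variance $\lim\|r'\|^2$. We can also suppose
that $a$ converges.

\medskip
\textit{Step 1.} We show that for any open set $G$ with $Q(G)>0$, any $\nu>0$
and any bounded interval $J_0$, there is $c>0$ such that eventually
\begin{equation}
\label{llt}
\Pb\{\xi\in J,\ \eta\in G\}\geq c|J|\quad\text{for all intervals }J\subset J_0
\text{ of length }|J|\geq\nu a .
\end{equation}

The joint characteristic function of $(\xi,\eta)$ is
$$
\chi(y,v)=\Ex e^{iy\xi}\;\Ex e^{iv\eta}\;
\exp\int(e^{iyf'}-1)(e^{ivr'}-1)\dd\mu .
$$
For fixed $y$ and $v$ the last integral equals
$$
-yv\int f'r'\dd\mu+O\Bigl(\int\bigl(f'^2|r'|+|f'|r'^2\bigr)\dd\mu\Bigr)
=O(\gamma^{1/3}).
$$
Here we used $\int f'r'\dd\mu=-\int f''r''\dd\mu$, the H\"older inequality and
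$\gamma(r')\leq1$. Thus $\chi(y,v)\to e^{-y^2/2}\widehat Q(v)$, where
$\widehat Q$ is the characteristic function of $Q$. Moreover,
$$
1-\cos(x+x')\geq\frac{1-\cos x}{2}-\frac{x'^2}{2}\geq
\frac{x^2}{4}-\frac{|x|^3}{12}-\frac{x'^2}{2}.
$$
So, as soon as $\|f'\|^2\geq2/3$,
\begin{equation}
\label{dom}
|\chi(y,v)|\leq\exp\{v^2/2-y^2/12\},\qquad|y|\leq1/\gamma .
\end{equation}

An interval $J$ in \eqref{llt} contains at least $|J|/(2\nu a)$ disjoint open
intervals of length $\nu a$. By compactness, it is therefore enough to check
that, along any subsequence and for any points $x\to x_*$,
\begin{equation}
\label{llt2}
\liminf a^{-1}\Pb\{0<\zeta<\nu,\ \eta\in G\}>0,\qquad\zeta=(\xi-x)/a .
\end{equation}
If $\lim a>0$, this follows from the weak convergence of $(\xi,\eta)$. If
$a\to0$, we use the standard smoothing device of local limit theorems (see
\cite[Chapter 10]{Br68}). Let $W(t)=(\sin t/t)^2$. Its Fourier transform
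$\widehat W(y)=\int W(t)e^{-ity}\dd t$ is continuous and vanishes for
$|y|\geq2$. By Fourier inversion,
$$
a^{-1}\Ex\,W(\zeta)e^{iu\zeta+iv\eta}=\frac1{2\pi}\int\widehat W(ay-u)\,
e^{-iyx}\chi(y,v)\dd y\longrightarrow\widehat W(-u)\,\phi(x_*)\,\widehat Q(v),
$$
where $\phi$ is the standard normal density. The passage to the limit is
justified by \eqref{dom}, because $(2+|u|)/a\leq1/\gamma$ eventually. By the
L\'evy continuity theorem, the finite measures
$a^{-1}W(t)\Pb\{\zeta\in\mathrm dt,\ \eta\in\mathrm dt'\}$ converge weakly to
$\phi(x_*)W(t)\dd t\,Q(\mathrm dt')$. As $W\leq1$ and the set $(0,\nu)\times G$
is open, we obtain \eqref{llt2}.

\medskip
\textit{Step 2.} We have $U_1=\xi+S$ and $U_2=\rho U_1+a(\eta+Y)$, where
$$
S=I(f'')-k(f_1),\qquad Y=I(r'')+\frac{\rho k(f_1)-k(f_2)}{a}.
$$
These two variables depend only on the restriction of $N$ to $\mathbb D$, which
is independent of $(\xi,\eta)$. The event $\Omega=\{N(\mathbb D)\leq1\}$ has
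probability at least $2/e$, and on it $|S|$ and $|aY|$ do not exceed $4B+1+2q$.
Since $|\rho|\leq1$, for any $t>0$ we have the implication
\begin{equation}
\label{imp}
a(\eta+Y)\geq3t,\quad-2t<\xi+S<-t\qquad\Longrightarrow\qquad\Psi\geq\min(t,1),
\end{equation}
and the same holds with the signs of $\eta+Y$ and $\xi+S$ reversed. Below we
condition on the restriction of $N$ to $\mathbb D$, on the event $\Omega$, and
estimate the probability of the premise of \eqref{imp} by \eqref{llt}.

Suppose first that $Q$ is not concentrated at $0$. Having mean zero, it charges
both $(3\nu,\infty)$ and $(-\infty,-3\nu)$ for some $\nu\in(0,1)$. Take
$t=\nu a$, and take as $G$ the first half-line if $Y\geq0$ and the second if
$Y<0$. We get $\Ex\Psi\geq ca^2$.

Suppose now that $Q$ is concentrated at $0$, so that $\|r''\|\to1$. Take
$G=(-\frac18,\frac18)$. If $|Y|\geq\frac14$ and $\eta\in G$, then $\eta+Y$ has
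the sign of $Y$ and $|\eta+Y|\geq|Y|/2$. We can thus take $t=a|Y|/6$, which is
at least $a/24$ and is bounded on $\Omega$. This gives
$$
\Ex\Psi\geq ca^2\,\Ex Y^2\1_{\Omega\cap\{|Y|\geq1/4\}}\geq
ca^2\Bigl(\Ex Y^2\1_\Omega-\frac1{16}\Bigr).
$$
If $y_0$ is the value of $Y$ on $\{N(\mathbb D)=0\}$, then
$$
\Ex Y^2\1_\Omega=e^{-\mu(\mathbb D)}\Bigl(y_0^2+\int_{\mathbb D}(y_0+r)^2\dd\mu
\Bigr)\geq\frac{\|r''\|^2}{2e}\longrightarrow\frac1{2e}>\frac1{16}.
$$
In both cases we contradict $\Ex\Psi/a^2\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Put $z_j=\exp\{\|g_j\|k(f_j)-A(g_j)\}$. Then
$z_j\geq z=\exp\{-qL-e^BL^2/2\}$. The difference
$Z(g_j)-z_j=z_j(e^{\|g_j\|U_j}-1)$ has the sign of $U_j$, and its modulus is at
least $z\min(|U_j|,1)/4$. As $\Ex\psi\leq\varepsilon$,
$$
s(\psi,g_j)\geq\Ex(\psi_{f_j}-\psi)(Z(g_j)-z_j)\geq
\frac z4\,\Ex|\psi_{f_j}-\psi|\min(|U_j|,1).
$$
If $U_1U_2<0$, then $|\psi_{f_1}-\psi|+|\psi_{f_2}-\psi|=1$. So the sum of the
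two losses is at least $z\,\Ex\Psi/4$, and it remains to apply Lemma~\ref{L1}.
\end{proof}

\section{General intensity}

\subsection{Power loss}

For $L>1$ introduce the set
$\mathbb S_n=\{\vartheta:1\leq\sigma_n(\vartheta)\leq L\}$ and the quantities
$$
\omega_n=\sup_{\vartheta,\vartheta'\in\mathbb S_n}\alpha(\vartheta,\vartheta'),
\qquad\gamma_n=\inf_{\vartheta\in\mathbb S_n}\gamma(f_\vartheta).
$$
The first one shows how much the curve $\vartheta\mapsto g_\vartheta$ turns over
the local alternatives. It is a curvature defined without derivatives.

\begin{theorem}
\label{T1}
Suppose that \textbf{B} holds and $\mathbb S_n\neq\emptyset$. Then
$R_n(\mathbb S_n)\leq C\omega_n(\omega_n+\gamma_n)$. If $\omega_n>3K\gamma_n$,
then
$$
c\,\omega_n^2\leq R_n(\mathbb S_n)\leq C\,\omega_n^2 .
$$
Here $c$ and $C$ depend only on $\varepsilon$, $B$ and $L$.
\end{theorem}

\begin{proof}
For the upper bounds apply \eqref{up} with $h=f_\vartheta$ and take the infimum
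over $\vartheta\in\mathbb S_n$. For the lower bound choose
$\vartheta\in\mathbb S_n$ with $K\gamma(f_\vartheta)\leq\omega_n/3$. By the
triangle inequality, $\alpha(\vartheta,\vartheta')\geq\omega_n/3$ for some
$\vartheta'\in\mathbb S_n$. Now apply Proposition~\ref{P2}.
\end{proof}

\subsection{Existence of LAUMP tests}

\begin{theorem}
\label{T2}
Under the condition \textbf{B} the following statements are equivalent.
\begin{enumerate}
\item A LAUMP test exists for some $\varepsilon\in(0,1)$.
\item $\sup\{\alpha(\vartheta,\vartheta'):
\sigma_1(\vartheta),\sigma_1(\vartheta')\in[x,2x]\}\to0$ as $x\to0$.
\item The family is LAN.
\item A LAUMP test exists for every $\varepsilon\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that 2 fails. Then for some $\nu>0$ and for arbitrarily small $x$ there
are $\vartheta,\vartheta'$ with
$\sigma_1(\vartheta),\sigma_1(\vartheta')\in[x,2x]$ and
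$\alpha(\vartheta,\vartheta')\geq\nu$. Put $L=\max(1,KB/\nu)$ and
$n=\lceil L^2/x^2\rceil$. For small $x$, both $\sigma_n(\vartheta)$ and
$\sigma_n(\vartheta')$ belong to $[L,4L]$, and
$$
\gamma(f_\vartheta)\leq\sup|f_\vartheta|\leq B/L\leq\nu/K .
$$
By Proposition~\ref{P2}, $R_n(\mathbb V_n(4L))\geq c_{4L}\nu^2/2$ for infinitely
many $n$. So 1 implies 2.

Suppose that 2 holds. The function $\sigma_1$ is continuous and takes all small
positive values. Chaining a finite number of intervals $[x,2x]$, we see that for
any fixed $L$ the diameter of the set
$\{f_\vartheta:1/L\leq\sigma_n(\vartheta)\leq L\}$ tends to zero. Let
$\vartheta_n$ be such that $u_n=\sigma_n(\vartheta_n)\to u>0$, and put
$f=f_{\vartheta_n}$. Fix $L$ and let $\tilde f$ be the direction of an
alternative with $\sigma_n=L$. Then $|\tilde f|\leq B/L$ and
$\|f-\tilde f\|\to0$. On the set $\{|f|>2B/L\}$ we have $|f|\leq2|f-\tilde f|$,
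and so
$$
\gamma(f)\leq\frac{2B}{L}+\frac{4B}{u_n}\|f-\tilde f\|^2 .
$$
As $L$ is arbitrary, $\gamma(f)\to0$. In particular, if $h_n$ is the direction
of an alternative with $\sigma_n=1$, then
$\Delta_n=I(h_n)\Longrightarrow\mathcal N(0,1)$. Further,
$$
\|g_{\vartheta_n}-u_nh_n\|\to0,\qquad
|A(g_{\vartheta_n})-u_n^2/2|\leq e^Bu_n^3\gamma(f)\to0 ,
$$
which gives the LAN expansion. If $u_n\to0$, both sides of the expansion tend to
zero in probability. A bounded sequence $u_n$ is reduced to these two cases by
taking subsequences. So 2 implies 3.

That 3 implies 4 is classical. Let $z_\varepsilon$ be the
$(1-\varepsilon)$-quantile of the standard normal distribution function $\Phi$.
If $u_n\to u\geq0$, then by Le Cam's third lemma the powers of the test
$\1_{\{\Delta_n>z_\varepsilon\}}$ and of the N-PT at $\vartheta_n$ both tend to
$\Phi(u-z_\varepsilon)$. So this test is LAUMP. Finally, 4 implies 1.
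\end{proof}

The condition $\underline\lambda>0$ cannot be dropped. For
$\lambda(\vartheta,t)=\1_{\{t\geq\vartheta\}}$ the likelihood ratio is monotone
in the time of the first event, so a uniformly most powerful test exists without
LAN. See \cite{SO24} for optimal tests in models with a moving support.

\section{Shift parameter}

We now suppose that the following condition holds.

\bigskip
\textbf{\textit{P}}. \textit{The intensity is
$\lambda(\vartheta,t)=\lambda(t-\vartheta)$, where $\lambda$ is a measurable
$\tau$-periodic function with
$0<\underline\lambda\leq\lambda\leq\overline\lambda<\infty$. No number from
$(0,b-\vartheta_1]$ is a period of $\lambda$ (in the almost everywhere sense).}
\bigskip

Shifts are continuous in $L^2$, so \textbf{\textit{P}} implies
\textbf{\textit{B}}. We put $\vartheta_1=0$ and denote the alternatives by
$\theta\in(0,b]$. Let $\ell=\ln\lambda$, $T_\theta g(t)=g(t-\theta)$ and
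$\nabla_\theta=T_\theta-1$, so that $g_\theta=\nabla_\theta\ell$. Introduce the
shift invariant norm
\begin{equation}
\label{norms}
\|g\|_0^2=\underline\lambda\int_0^\tau g(t)^2\dd t,\qquad\text{for which}\qquad
\sqrt n\,\|g\|_0\leq\|g\|\leq e^{B/2}\sqrt n\,\|g\|_0,
\end{equation}
and the functions
$$
d(\theta)=\|g_\theta\|_0,\qquad\delta(\theta)=2-\frac{d(2\theta)}{d(\theta)},
\qquad\bar\delta(\theta)=\sup_{0<\theta'\leq\theta}\delta(\theta').
$$
The function $d$ is continuous, subadditive and positive on $(0,b]$. Hence
$\delta$ is continuous on $(0,b]$ and $0\leq\delta\leq2$.

For small $x>0$ let $\varphi(x)$ be the smallest positive root of $d(\theta)=x$,
and put $\varphi_n=\varphi(n^{-1/2})$. Note that $\varphi(x)\to0$ as $x\to0$,
and that
\begin{equation}
\label{half}
\frac x2\leq d(\theta)\leq x\quad\text{and}\quad\delta(\theta)\leq1
\qquad\text{for }\theta=\frac{\varphi(x)}2 .
\end{equation}

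\subsection{Power loss}

\begin{theorem}
\label{T3}
Suppose that \textbf{P} holds. Then, for all sufficiently large $n$,
\begin{gather}
\label{main1}
c\,\delta(\varphi_n)\leq R_n\leq C\,\bar\delta(\varphi_n),\\
\label{main2}
c\,\bar\delta(\varphi_n)\leq\sup_{m\geq n}R_m\leq C\,\bar\delta(\varphi_n),
\end{gather}
where $c$ and $C$ depend only on $\varepsilon$ and $B$.
\end{theorem}

Unlike Theorem~\ref{T1}, this result concerns all the alternatives and has no
condition on the Lyapunov ratio. We divide the proof into four lemmas. The first
one shows that in a shift model this ratio is controlled by the curvature
itself.

\begin{lemma}
\label{L2}
For $0<\theta\leq b/2$ we have
\begin{gather}
\label{sec}
2d(\theta)^2\delta(\theta)\leq\|\nabla_\theta^2\ell\|_0^2\leq
4d(\theta)^2\delta(\theta),\qquad
\delta(\theta)\geq\frac{d(\theta)^2}{4\|\ell\|_0^2},\\
\label{lyap}
c\,\delta(\theta)\leq\alpha(\theta,2\theta)^2\leq C\,\delta(\theta),\qquad
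\gamma(f_\theta)^2\leq\frac{C\,\delta(\theta)}{n\,d(\theta)^2}.
\end{gather}
\end{lemma}

\begin{proof}
Write $g=g_\theta$. Then $g_{2\theta}=T_\theta g+g$ and
$\nabla_\theta^2\ell=T_\theta g-g$. By the parallelogram identity,
$$
\|\nabla_\theta^2\ell\|_0^2=4d(\theta)^2-d(2\theta)^2=
d(\theta)^2\delta(\theta)\bigl(4-\delta(\theta)\bigr).
$$
The adjoint of $\nabla_\theta$ is $\nabla_{-\theta}=-T_{-\theta}\nabla_\theta$.
Hence $d(\theta)^2\leq\|\nabla^2_\theta\ell\|_0\|\ell\|_0$, and \eqref{sec}
follows.

Further, $\langle g,g_{2\theta}\rangle_0=d(2\theta)^2/2$, and so
$\|g/d(\theta)-g_{2\theta}/d(2\theta)\|_0^2=\delta(\theta)$. By \eqref{ang} and
\eqref{norms}, the distances between two directions computed in the norms
$\|\cdot\|$ and $\|\cdot\|_0$ differ by a factor of at most $2e^{B/2}$. This
gives the first part of \eqref{lyap}.

For the second part we use a discrete form of the Gagliardo-Nirenberg
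inequality. Since $0\leq\ell-\ln\underline\lambda\leq B$ and
$|x^3-y^3|\leq\frac32(x^2+y^2)|x-y|$,
$$
\int_0^\tau g^4\dd t=\int_0^\tau(\ell-\ln\underline\lambda)\,
\nabla_{-\theta}(g^3)\dd t\leq3B\Bigl(\int_0^\tau g^4\dd t\Bigr)^{1/2}
\Bigl(\int_0^\tau(\nabla_\theta^2\ell)^2\dd t\Bigr)^{1/2}.
$$
Thus $\int g^4\dd\mu\leq Cn\,d(\theta)^2\delta(\theta)$. It remains to note that
$\gamma(f_\theta)^2\leq\int f_\theta^4\dd\mu$ and $\|g\|^4\geq n^2d(\theta)^4$.
\end{proof}

\begin{lemma}
\label{L3}
There exist constants $L\geq L_0\geq1$, depending only on $\varepsilon$ and $B$,
with the following property. Let $\theta\leq b/2$, $\delta(\theta)\leq1$ and
$L_0\leq\sqrt n\,d(\theta)\leq2L_0$. Then
$$
R_n(\mathbb V_n(L))\geq c\,\delta(\theta)\qquad\text{and}\qquad
R_n(\mathbb V_n(L))\geq c\,\alpha(\theta,\theta')^2
$$
for every alternative $\theta'$ with $\frac12\leq\sqrt n\,d(\theta')\leq4L_0$.
\end{lemma}

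\begin{proof}
By \eqref{lyap}, $\gamma(f_\theta)\leq C\alpha(\theta,2\theta)/L_0$. We choose
$L_0$ so large that $K\gamma(f_\theta)\leq\alpha(\theta,2\theta)$, and put
$L=4e^{B/2}L_0$. As $d(\theta)\leq d(2\theta)\leq2d(\theta)$,
Proposition~\ref{P2} applies to the pair $(\theta,2\theta)$ and gives
$R_n(\mathbb V_n(L))\geq c\,\alpha(\theta,2\theta)^2$. This proves the first
inequality. It also proves the second one if
$\alpha(\theta,\theta')\leq\alpha(\theta,2\theta)$. Otherwise
$\alpha(\theta,\theta')\geq K\gamma(f_\theta)$, and we apply
Proposition~\ref{P2} to the pair $(\theta,\theta')$.
\end{proof}

Now we estimate the deviation of the curve $g_\theta$ from a straight line. Fix
$x$ such that $\varphi=\varphi(x)\leq b/2$ and put
$$
G_u=\frac{g_{u\varphi}}{x},\qquad D(u)=\|G_u\|_0,\qquad
\cE=\cE(x)=\sup_{0<u\leq1}D(u)\,\delta(u\varphi).
$$
We have $D(u)\leq D(1)=1$ for $u\leq1$. Hence
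$\delta(\varphi)\leq\cE\leq\bar\delta(\varphi)$.

\begin{lemma}
\label{L4}
We have $D(u)\leq2u+\cE$ for $0<u\leq1$, and
$$
\|G_u-uG_1\|_0^2\leq\begin{cases}C\cE u&\text{if }\cE\leq u\leq1,\\
C\cE u^4&\text{if }u\geq1.\end{cases}
$$
\end{lemma}

\begin{proof}
By the definition of $\cE$, $D(v)\leq D(2v)/2+\cE/2$ for $v\leq1$. If
$2^{-j-1}<u\leq2^{-j}$, we iterate this $j$ times and get
$D(u)\leq2^{-j}+\cE\leq2u+\cE$.

By the Parseval identity, there is a finite measure $F$ on $\mathbb R$ such that
$$
\Bigl\|\sum_ja_jG_{u_j}\Bigr\|_0^2=
\int\Bigl|\sum_ja_j(e^{iu_jy}-1)\Bigr|^2F(\mathrm dy)
$$
for all finite real linear combinations. Applying it to $G_{2v}-2G_v$ and using
\eqref{sec}, we get $\int|e^{ivy}-1|^4F(\mathrm dy)\leq4\cE D(v)$ for $v\leq1$.
We average this with the help of the elementary inequality
\begin{equation}
\label{aver}
\min(1,|uy|)^4\leq\frac Cu\int_{u/2}^u|e^{ivy}-1|^4\dd v
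\end{equation}
and obtain
\begin{equation}
\label{spec}
\int\min(1,|uy|)^4F(\mathrm dy)\leq C\cE u\qquad\text{if }u=1\text{ or }
\cE\leq u\leq1 .
\end{equation}

Put $p(y)=|e^{iuy}-1-u(e^{iy}-1)|$. We have to estimate $\int p^2\dd F$. If
$u\geq1$, then $p(y)\leq4u^2\min(1,y^2)$, and the claim follows from
\eqref{spec} at the point $1$.

Let $\cE\leq u\leq1$. For $|y|\leq1$ we have $p(y)\leq uy^2$, and this range
contributes at most $C\cE u^2$. For $|y|>1$ we have
$p(y)\leq4u\min(|y|,1/u)$. By \eqref{spec}, $F\{|y|\geq t\}\leq C\cE/t$ for
$1\leq t\leq1/u$. So the second range contributes at most
$$
16u^2\Bigl(F\{|y|\geq1\}+\int_1^{1/u}2t\,F\{|y|\geq t\}\dd t\Bigr)\leq C\cE u .
$$
The lemma is proved.
\end{proof}

By \eqref{ang} and \eqref{norms},
\begin{equation}
\label{angG}
\alpha(u\varphi,\varphi)\leq C\,\|G_u-uG_1\|_0/u .
\end{equation}
Hence, by Lemma~\ref{L4}, there is a constant $c_1=c_1(B)>0$ such that
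\begin{equation}
\label{lin}
\frac u2\leq D(u)\leq2u,\quad\alpha(u\varphi,\varphi)\leq\alpha_0\qquad
\text{for }1\leq u\leq\frac{c_1}{\sqrt{\cE}},\quad u\varphi\leq b .
\end{equation}
Put $\delta_0=(c_1/4)^2$ and $\cE_n=\cE(n^{-1/2})$.

\begin{lemma}
\label{L5}
If $\bar\delta(0+)<\delta_0$, then $R_n\leq C\cE_n$ for all sufficiently large
$n$.
\end{lemma}

\begin{proof}
Fix $x_*$ such that $\theta_*=\varphi(x_*)$ satisfies $4\theta_*\leq b$ and
$\bar\delta(\theta_*)\leq\delta_0$. Let $n\geq x_*^{-2}$, $h=f_{\varphi_n}$ and
$u_*=c_1/\sqrt{\cE_n}\geq4$. We have $|h|\leq B$, and
$\gamma(h)\leq C\sqrt{\cE_n}$ by \eqref{lyap}. We use the N-PT $\psi_h$ and add
to it a small critical region for the distant alternatives.

Consider first an alternative $\theta=u\varphi_n$ with $u\leq u_*$. Put
$\sigma=\sigma_n(\theta)$ and $\alpha=\alpha(\theta,\varphi_n)$.
Lemma~\ref{L4}, \eqref{angG} and \eqref{lin} give the following estimates.
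\begin{itemize}
\item If $u\leq\min(\cE_n,1)$, then $\sigma\leq C\cE_n$ and
$\alpha+\gamma(h)\leq C$.
\item If $\cE_n\leq u\leq1$, then $\sigma\leq Cu$ and
$\alpha+\gamma(h)\leq C\sqrt{\cE_n/u}$.
\item If $1\leq u\leq u_*$, then $u/2\leq\sigma\leq Cu$, $\alpha\leq\alpha_0$ and
$\alpha+\gamma(h)\leq Cu\sqrt{\cE_n}$.
\end{itemize}
In each case \eqref{up} yields $s(\psi_h,g_\theta)\leq C\cE_n$. If
$u_*\varphi_n\geq b$, the proof is finished.

Otherwise put $\theta_j=\varphi(2^jn^{-1/2})$ and define $j_0$ by
$u_*/4<2^{j_0}\leq u_*/2$. By \eqref{lin}, $\theta_{j_0}\leq u_*\varphi_n$. Let
$j\geq j_0$ be such that $2^jn^{-1/2}\leq x_*$. We apply \eqref{lin} with
$x=2^jn^{-1/2}$ and $1\leq u\leq4$. It shows that $\theta_{j+1}\leq4\theta_j$
and that
$$
\alpha(\theta,\theta_j)\leq\alpha_0,\qquad\sigma_n(\theta)\geq2^{j-1}\qquad
\text{for }\theta\in[\theta_j,\theta_{j+1}].
$$
These intervals cover $[u_*\varphi_n,\theta_*]$. By \eqref{tail}, the critical
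region $\{I(f_{\theta_j})>c_02^{j-2}\}$ has errors of both kinds at most
$C\exp\{-c_02^{j-2}\}$ against $[\theta_j,\theta_{j+1}]$. The sum of these
bounds over $j\geq j_0$ is at most $C4^{-j_0}\leq C\cE_n$.

On the compact interval $[\theta_*,b]$ we have $d(\theta)\geq d_*>0$. There is a
finite set of its points $\theta'$, not depending on $n$, such that every
$\theta\in[\theta_*,b]$ satisfies $\alpha(\theta,\theta')\leq\alpha_0$ for one
of them. By \eqref{tail}, the critical regions
$\{I(f_{\theta'})>c_0d_*\sqrt n/2\}$ have errors
$O(\exp\{-c_0d_*\sqrt n/2\})$ against the corresponding $\theta$. This is
$o(\cE_n)$, because $\cE_n\geq1/(4n\|\ell\|_0^2)$ by \eqref{sec}.

Let $\mathcal A$ be the union of all these regions. For large $n$ we have
$\Pb(\mathcal A)\leq C\cE_n$, and $\Pb_\theta(\mathcal A)\geq1-C\cE_n$ for
$\theta\geq u_*\varphi_n$. If $\Pb(\mathcal A)>\varepsilon$, then
$R_n\leq1\leq C\cE_n$. Otherwise the test
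$$
\psi=\max\Bigl\{\Bigl(1-\frac{\Pb(\mathcal A)}{\varepsilon}\Bigr)\psi_h,\
\1_{\mathcal A}\Bigr\}
$$
has size at most $\varepsilon$ and loss at most $C\cE_n$ at every alternative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
If $\bar\delta(0+)\geq\delta_0$, then
$R_n\leq1\leq\bar\delta(\varphi_n)/\delta_0$. Otherwise we use Lemma~\ref{L5}.
Since $\bar\delta(\varphi_n)$ does not increase with $n$, both upper bounds are
proved.

By \eqref{half}, Lemma~\ref{L3} applies with $\theta=\varphi(2L_0n^{-1/2})/2$
and with $\theta'$ equal to $\varphi_n/2$ or $\varphi_n$. The triangle
inequality and \eqref{lyap} give
$$
R_n\geq c\,\alpha(\varphi_n/2,\varphi_n)^2\geq c\,\delta(\varphi_n/2).
$$
From $\nabla_{2\theta}^2=(1+T_\theta)^2\nabla_\theta^2$, \eqref{sec} and
\eqref{half} we get $\delta(\varphi_n)\leq32\,\delta(\varphi_n/2)$. This proves
\eqref{main1}.

Let $\theta\leq\varphi_n$ and $\delta(\theta)\leq1$. The integer
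$m=\lceil L_0^2/d(\theta)^2\rceil$ is at least $n$, and
$R_m\geq c\,\delta(\theta)$ by Lemma~\ref{L3}. As $\delta$ is continuous and
$\delta(\varphi_n/2)\leq1$, the supremum of $\delta(\theta)$ over such $\theta$
equals $\min(1,\bar\delta(\varphi_n))\geq\bar\delta(\varphi_n)/2$. This proves
\eqref{main2}.
\end{proof}

\subsection{Fisher information}

We say that the Fisher information is finite if $\lambda$ coincides almost
everywhere with a locally absolutely continuous function on $\mathbb R$ and
$\int_0^\tau\lambda'^2/\lambda\dd t<\infty$. From now on the constants,
including those in $\asymp$, can depend on the model.

\begin{theorem}
\label{T4}
Suppose that \textbf{P} holds.
\begin{enumerate}
\item The following are equivalent: a LAUMP test exists; $R_n\to0$;
$d(2\theta)/d(\theta)\to2$ as $\theta\to0$. In this case
\begin{equation}
\label{cons}
1+\sum_{m\leq n}\frac{R_m}{m}\;\asymp\;1+\bigl|\ln(\sqrt n\,\varphi_n)\bigr| .
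\end{equation}
\item The Fisher information is finite if and only if $\sum_nR_n/n<\infty$.
\item For $0<p\leq1$ we have $R_n=O(n^{-p})$ if and only if
$\|\nabla_\theta^2\ell\|_0=O(\theta^{1+p})$ as $\theta\to0$. For every $\lambda$
we have $\liminf nR_n>0$.
\end{enumerate}
\end{theorem}

The relation \eqref{cons} says that the gain of the rate $\varphi_n$ over
$n^{-1/2}$ is paid for by the power lost at all smaller sample sizes. On the
analytic side, the second statement uses the classical description of Sobolev
spaces by second differences \cite{St70}.

\begin{proof}
1. By \eqref{main2}, $R_n\to0$ if and only if $\delta(\theta)\to0$. In this case
a LAUMP test exists, since the size of a test can be raised to $\varepsilon$
without decreasing its power. Conversely, the proof of the lower bound in
\eqref{main2} holds for $R_m(\mathbb V_m(L))$ in place of $R_m$. So the
existence of a LAUMP test implies $\delta(\theta)\to0$.

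Suppose that $\delta(\theta)\to0$. For $j$ larger than some fixed integer put
$$
\mathbb I_j=[2^{-j-1},2^{-j}],\qquad d_j=d(2^{-j}),\qquad
\eta_j=\max_{\mathbb I_j}\delta\leq1,
$$
and choose $J$ such that $\varphi_n\in\mathbb I_J$. We have $d_j/d_{j+1}\to2$.
By \eqref{lin}, for small $x$ we have $\varphi(2x)\leq4\varphi(x)$, and
$d\asymp x$ on $[\varphi(x),8\varphi(x)]$. Every $\mathbb I_j$ lies in such an
interval, so $d\asymp d_j$ on $\mathbb I_j$.

Apply Lemma~\ref{L3} at a point $\theta\in\mathbb I_j$ where
$\delta(\theta)=\eta_j$. It gives $R_m\geq c\eta_j$ for
$L_0^2\leq m\,d(\theta)^2\leq4L_0^2$. The sum of $1/m$ over this range is
bounded from below. The ranges have bounded overlap and lie in $[1,n]$ for
$j\leq J-C$. Hence
$$
\sum_{m\leq n}\frac{R_m}m\geq c\sum_{j\leq J}\eta_j-C .
$$
On the other hand, by Lemma~\ref{L5}, for large $m$ we have
$$
R_m\leq C\sqrt m\sup_{\theta\leq\varphi_m}d(\theta)\delta(\theta)\leq
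C\sum_{j:\ \sqrt m\,d_j\leq C}\sqrt m\,d_j\eta_j .
$$
Changing the order of summation and using the geometric decay of $d_j$, we get
$$
\sum_{m\leq n}\frac{R_m}m\leq C+C\sum_j\eta_j\min(1,\sqrt n\,d_j)\leq
C+C\sum_{j\leq J}\eta_j .
$$

It remains to evaluate $\sum_{j\leq J}\eta_j$. By the Parseval identity and
\eqref{aver}, the maximum of $\|\nabla_\theta^2\ell\|_0^2$ over $\mathbb I_j$ is
at most a constant times its mean over $\mathbb I_j$. By \eqref{sec}, the same
is true for $\delta$. Put
$a_j=\int_{\mathbb I_j}\ln(d(\theta)/\theta)\,\theta^{-1}\dd\theta$. Then
$$
a_j-a_{j-1}=-\int_{\mathbb I_j}\ln\Bigl(1-\frac{\delta(\theta)}2\Bigr)
\frac{\mathrm d\theta}{\theta}\asymp\eta_j,\qquad
a_J=-\ln2\cdot\ln(\sqrt n\,\varphi_n)+O(1).
$$
Summing over $j\leq J$, we obtain \eqref{cons}.

2. Let $\ell_k$ be the Fourier coefficients of $\ell$. The Fisher information is
finite if and only if $\sum k^2|\ell_k|^2<\infty$. By the Fatou lemma and
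dominated convergence, $d(\theta)^2/\theta^2$ tends to a positive multiple of
this sum, whether it is finite or not. So the Fisher information is finite if
and only if $\ln(\sqrt n\,\varphi_n)$ is bounded. In view of \eqref{cons}, it is
enough to check that each of the two conditions in the statement implies
$\delta(\theta)\to0$.

For the first condition this follows from the convergence of $d(\theta)/\theta$.
Let $\sum R_n/n<\infty$. By Lemma~\ref{L3}, if $\theta$ is small and
$\delta(\theta)\leq1$, then
$$
\delta(\theta)\leq C\sum_{m\geq L_0^2/d(\theta)^2}\frac{R_m}{m},
$$
and the right-hand side tends to zero with $\theta$. So near zero the continuous
function $\delta$ takes no values in $(\frac12,1]$. By \eqref{half} it does not
stay above $1$. Hence it stays below $1$ and tends to zero.

3. Each of the two conditions implies that the Fisher information is finite. For
the first one we use the statement 2. The second one gives
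$\sum_{|k|\geq y}|\ell_k|^2=O(y^{-2-2p})$ by \eqref{aver}. So we can suppose
that $d(\theta)\asymp\theta$ and $\varphi_n\asymp n^{-1/2}$. Then, by
\eqref{main2} and \eqref{sec}, both conditions are equivalent to
$\delta(\theta)=O(\theta^{2p})$. The last claim follows from \eqref{main1} and
the second inequality in \eqref{sec}.
\end{proof}

\subsection{Examples}

Let $\lambda$ satisfy \textbf{\textit{P}} and be twice continuously
differentiable outside the multiples of $\tau$. Suppose that near zero
$$
\lambda(t)=a|t|^\kappa+\lambda_0(t),\qquad a\neq0,\quad\kappa>0,
$$
where $\lambda_0$ is twice continuously differentiable. The orders of the
quantities in Theorem~\ref{T3} are collected in Table~\ref{tab}.

\begin{table}[htb]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $d(\theta)^2$ & $\|\nabla^2_\theta\ell\|_0^2$ & $\varphi_n$ & $R_n$\\
\hline
$0<\kappa<\frac12$ & $\theta^{2\kappa+1}$ & $\theta^{2\kappa+1}$ &
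$n^{-1/(2\kappa+1)}$ & $1$\\
\hline
$\kappa=\frac12$ & $\theta^2\ln\frac1\theta$ & $\theta^2$ & $(n\ln n)^{-1/2}$ &
$1/\ln n$\\
\hline
$\frac12<\kappa<\frac32$ & $\theta^2$ & $\theta^{2\kappa+1}$ & $n^{-1/2}$ &
$n^{1/2-\kappa}$\\
\hline
$\kappa=\frac32$ & $\theta^2$ & $\theta^4\ln\frac1\theta$ & $n^{-1/2}$ &
$(\ln n)/n$\\
\hline
$\kappa>\frac32$ & $\theta^2$ & $\theta^4$ & $n^{-1/2}$ & $1/n$\\
\hline
\end{tabular}
\end{center}
\caption{\label{tab}Exact orders for a cusp of order $\kappa$}
\end{table}

Let us check the table. If $\kappa>\frac32$, then $\ell$ has a square integrable
second derivative, which gives the last row. Let $\kappa<2$. For
$0<|t|\leq\tau/2$ we have $|\ell'(t)|\leq C(1+|t|^{\kappa-1})$ and
$|\ell''(t)|\leq C|t|^{\kappa-2}$. For $|t|\leq4\theta$ we have
$\nabla_\theta\ell=O(\theta+\theta^\kappa)$ and
$\nabla^2_\theta\ell=O(\theta^\kappa)$. Integration gives the upper bounds for
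$d(\theta)^2$ and $\|\nabla^2_\theta\ell\|_0^2$.

The lower bound $\|\nabla^2_\theta\ell\|_0^2\geq c\theta^{2\kappa+1}$ follows
from the Fatou lemma and the limit
$$
\theta^{-\kappa}\,\nabla_\theta^2\ell(\theta v)\longrightarrow
\frac{a}{\lambda_0(0)}\bigl(|v-2|^\kappa-2|v-1|^\kappa+|v|^\kappa\bigr).
$$
We also have $d(\theta)\geq c\theta$ and
$2d(\theta)\geq\|\nabla^2_\theta\ell\|_0$. The lower bounds with a logarithm
hold because $\ell'(t)$ (for $\kappa=\frac12$) and $\ell''(t)$ (for
$\kappa=\frac32$) are equivalent to nonzero multiples of $t^{-1/2}$ as
$t\downarrow0$. By \eqref{sec}, in every row $\delta\asymp\bar\delta$, and the
last column follows from \eqref{main1}.

For $\kappa<\frac12$, the same change of variable and dominated convergence show
that $d(\theta)$ is equivalent to a multiple of $\theta^H$, where
$H=\kappa+\frac12$ is the Hurst parameter of the limit likelihood ratio in
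\cite{DKYS}. For a piecewise smooth intensity with a jump the same holds with
$H=\frac12$. Thus $\delta(\theta)\to2-2^H$, and for all large $n$
$$
c\,(1-H)\leq R_n\leq C\,(1-H),
$$
where $c$ and $C$ depend only on $\varepsilon$ and $B$. So, for the two types of
singularity considered in \cite{DKYS}, the unavoidable gap to the N-PT is of
order $1-H$.

\end{document}
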